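# On the Regularity of MaxWeight: Queue Lengths Alone Prevent Starvation

Claude

*Autonomous unpublished manuscript*

**Abstract.** MaxWeight, drift-plus-penalty and fair combinatorial bandit algorithms are usually given an extra age counter when regular service is required. Without the counter, the standard bound on the Time-Since-Last-Reward (TSLR) is proportional to the queue length. It therefore diverges in heavy traffic and grows as the regret is reduced. We show that the unmodified algorithms are already regular. For every scheduling constraint and every load, the TSLR of each arm with positive throughput has an exponential tail after an explicit transient. At feasible loads, the scale of this tail is independent of the slack, the reward weight and the shape of the capacity region, and the result persists when rewards are learned online. With last-in-first-out buffers, MaxWeight attains the minimum weighted age of information within a logarithmic factor on every single-hop network, and a Hadamard network shows that the logarithm is necessary. These results rest on a general theorem: a constant-step stochastic subgradient method never speeds up, apart from a diffusive error independent of time and dimension. In particular, the regularity–regret tradeoff whose optimality Wu and Li left open is not optimal, even for their own algorithm.

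**Index Terms:** MaxWeight, Service Regularity, Combinatorial Multi-Armed Bandit, Age of Information, Subgradient Method.

## I. Introduction

MaxWeight [2] and its drift-plus-penalty extension [3] meet long-term rate requirements under arbitrary scheduling constraints. Combined with Upper Confidence Bound (UCB) estimates, they give the standard algorithms for fair combinatorial bandits [4], [5]. Streaming and sensing applications also need service to be spread evenly over time. A short queue can wait behind a long one, so regular schedulers add the time since the last service to the queue length [6], [1].

Wu and Li [1] follow this approach. Their Regular and Fair Learning (RFL) algorithm gives arm $n$ the weight $Q_n+\alpha Z_n+\beta w_n$, where $Q_n$ is a virtual queue, $Z_n$ is the TSLR and $w_n$ is the UCB estimate. Over $T$ rounds, their bounds give constant regularity with linear regret, or regret $O(\sqrt{T\log T})$ with regularity $O(\sqrt T)$. They ask whether this tradeoff is optimal. Behind that question is a more basic one: how regular is a scheduler that keeps no age counter at all?

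The available answer is the inequality $\lambda_nZ_n\le1+Q_n$ [1, Lemma 1], where $\lambda_n$ is the required rate. It weakens as $\beta$ grows or the load approaches capacity. Our starting point is that a starved queue must be *growing at a linear rate*, whatever its size. We therefore bound the speed of the queue vector instead of its length. Our contributions are as follows.

- For constant-step stochastic subgradient descent, the average speed over the last $L$ steps exceeds the average speed over any longer window by at most $O(1/\sqrt L)$, with a sub-Gaussian tail and universal constants (cf. Proposition 1).

- Under MaxWeight and drift-plus-penalty, every arm with positive throughput has an exponential TSLR tail. This includes critical load and overload (cf. Proposition 2).

- At feasible loads, the guarantee extends to UCB weights. Hence RFL with $\alpha=0$ has constant regularity together with regret $O(\sqrt{T\log T})$ (cf. Proposition 3).

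- The weighted total TSLR is within a logarithmic factor of that of perfectly periodic service at the required rates (cf. Proposition 4). We give matching examples (cf. Proposition 5).

- We deduce guarantees for the age of information and for multi-hop backpressure (cf. Section V).

*Note on Notation:* The letters $C,c>0$ denote universal constants that may change between occurrences. We write $x\circ y$ for the componentwise product, $\Pi_K$ for projection onto $K$, and $\log$ for the natural logarithm. Subscripts min and max range over arms.

## II. Related Work

### A. Fairness and Service Regularity

Li, Li and Eryilmaz [6] added a time-since-last-service counter to MaxWeight and bounded its steady-state regularity. Their bound relies on a positive weight for the counter. Age-aware scheduling under throughput constraints is studied in [9], and [7] gives a regret–age tradeoff without fairness constraints. After [1], Steiger and Li [8] replaced the virtual queue length by its head-of-line age. Their TSLR guarantee is again linear in the reward weight. Our bounds concern the original queue-based rule, and the reward weight affects only their transient.

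### B. Fluctuations of MaxWeight and Subgradient Methods

The view of queues as dual subgradient iterates is standard [3], [11]. The closest work is by Sharifnassab, Tsitsiklis and Golestani [10]. They show that MaxWeight tracks its fluid model, with a constant depending on the network, and that fluid paths approach the invariant set at a rate depending on the arrival vector. The attraction results behind the LIFO delay bounds of [11], [12] likewise depend on the geometry of the dual function. Our constants involve no such geometry. Liang, Tang and Xu [13] bound queue peaks, including a slack-free $O(\sqrt T)$ bound from an empty system. That bound concerns windows starting at time zero, whereas ours holds in arbitrarily late windows, when queues may be very long.

Several ingredients of our proofs are classical. Lemma 1 is a relative of the smoothing estimates for gradient flows and proximal iterations [14], [15]. Square-root separation between two discretizations appears in [16], [17]. The decreasing exponents in Lemma 2 are in the spirit of [20]. Appendix D compares an iterate with an earlier one, as Shamir and Zhang do [18]. The new step is a comparison of speeds that can be chained over all time scales with no loss in the leading coefficient. It leaves no factor $\log t$, although that factor is unavoidable for last-iterate function values [19].

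## III. System Model

There are $N$ arms. In round $t\ge0$, the controller observes a nonempty family $\mathcal S(t)\subseteq\{0,1\}^N$ and chooses $S(t)\in\mathcal S(t)$. No activation vector contains more than $S_{\max}$ arms. Arm $n$ earns $S_n(t)X_n(t)$, where $X(t)\in\{0,1\}^N$ has mean $\mu\in(0,1]^N$. Arrivals $A(t)\in[0,1]^N$ have mean $\lambda\in(0,1]^N$.

The sequences $\mathcal S$, $X$ and $A$ are i.i.d. over rounds and independent of one another. Dependence across arms is arbitrary. The choice $S(t)$ is made before $X(t)$ and $A(t)$ are seen. Let $\mathcal F_t$ be the history before round $t$.

From a deterministic $Q(0)\ge0$, the queues evolve as
$$Q(t+1)=(Q(t)-g_t)^+,\qquad g_t\triangleq S(t)\circ X(t)-A(t).$$
Bernoulli arrivals give packet queues, and constant arrivals give virtual fairness queues. As in [1], the TSLR starts at $Z_n(0)=0$. It resets to one after a reward and otherwise increases by one. Thus $Z_n(t)\le t$, and
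$$Z_n(t)>L\quad\Longrightarrow\quad Q_n(t)-Q_n(t-L)=\sum_{s=t-L}^{t-1}A_n(s).\tag{1}$$

The capacity region is the closed convex set
$$\mathcal C\triangleq\Big\{y\in\mathbb R^N:\ \sum_nq_ny_n\le\mathbb E\max_{S\in\mathcal S(0)}\sum_nq_n\mu_nS_n\ \text{ for all }q\ge0\Big\}.$$
We call $\lambda$ *feasible* if $\lambda\in\mathcal C$. Boundary points are allowed.

## IV. Algorithm and Analysis

> **Algorithm 1 (MaxWeight with a reward term).** Given gains $a_n\ge1$ and $\beta\ge0$, choose
> $$S(t)\in\arg\max_{S\in\mathcal S(t)}\sum_n\big(a_nQ_n(t)+\beta w_n(t)\big)S_n,$$
> with ties broken arbitrarily.

We consider two kinds of weights. *Fixed weights* $w(t)\equiv w\in[0,1]^N$ give drift-plus-penalty, and $\beta=0$ gives MaxWeight. *UCB weights* are
$$w_n(t)=\min\Big\{1,\ \bar\mu_n(t)+\sqrt{3\log t/(2H_n(t))}\Big\},$$
where $H_n(t)$ counts the pulls of arm $n$ before round $t$ and $\bar\mu_n(t)$ is their sample mean. We set $w_n(t)=1$ if $H_n(t)=0$. With unit gains and constant arrivals, this is RFL with $\alpha=0$.

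We measure queue vectors in the inner product
$$\langle x,y\rangle\triangleq\sum_n\kappa_nx_ny_n,\qquad\kappa_n\triangleq a_n/\mu_n\ge1,$$
with norm $\|\cdot\|$. Let $G^2$ be the larger of $\kappa_{\max}$ and the essential supremum of $\max_{S\in\mathcal S(0)}\|S\circ X(0)-A(0)\|^2$. Then $\|g_t\|\le G$ and $G^2\le N\kappa_{\max}$. Define
$$f_w(q)\triangleq\mathbb E\max_{S\in\mathcal S(0)}\Big[\langle q,\mu\circ S-\lambda\rangle+\beta\sum_nw_nS_n\Big].$$
This function is convex and $G$-Lipschitz. Algorithm 1 attains the maximum at $q=Q(t)$, so
$$\bar g_t\triangleq\mathbb E[g_t\mid\mathcal F_t]\in\partial f_{w(t)}(Q(t)),\qquad\sup_q|f_w(q)-f_{w'}(q)|\le\beta S_{\max}\|w-w'\|_\infty.\tag{2}$$
Since $(\cdot)^+$ is the projection onto the nonnegative orthant, $Q$ performs projected stochastic subgradient descent. We first study its noiseless counterpart.

**Lemma 1.** *Let $f$ be convex and $G$-Lipschitz on a Euclidean space, and let $K$ be closed and convex. From $u_0\in K$, define*
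$$u_{k+1}=\arg\min_{y\in K}\big\{f(y)+\tfrac12\|y-u_k\|^2\big\}.$$
*Then $\|u_k-u_{k+1}\|\le G$. For each $m$, the ratio $\|u_m-u_{m-\ell}\|/\ell$ is nondecreasing in $\ell\in\{1,\dots,m\}$.*

*Proof:* Put $p_k=u_k-u_{k+1}$. The optimality condition is
$$f(y)\ge f(u_{k+1})+\langle p_k,y-u_{k+1}\rangle\qquad(y\in K).\tag{3}$$
Taking $y=u_k$ gives $f(u_k)-f(u_{k+1})\ge\|p_k\|^2$, and hence $\|p_k\|\le G$. For $\ell<m$, let $d=u_{m-\ell}-u_m$ and $p=p_{m-\ell-1}$. By (3) with $y=u_m$ and Cauchy–Schwarz,
$$\langle p,d\rangle\ge f(u_{m-\ell})-f(u_m)\ge\sum_{k=m-\ell}^{m-1}\|p_k\|^2\ge\frac{\|d\|^2}{\ell}.$$
Therefore $\|p+d\|\,\|d\|\ge(1+1/\ell)\|d\|^2$. Since $p+d=u_{m-\ell-1}-u_m$, the claim follows. ∎

Now consider any adapted process $x_{k+1}=\Pi_K(x_k-g_k)$ in a Euclidean space, with $x_0\in K$. Here $g_k$ is $\mathcal F_{k+1}$-measurable, $\|g_k\|\le G$ and $\bar g_k=\mathbb E[g_k\mid\mathcal F_k]$. For a fixed time $t$, define the speed
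$$V(L)\triangleq\|x_t-x_{t-L}\|/L.$$

**Proposition 1** [Subgradient Descent Never Speeds Up]. *Let $1\le L\le M\le t$ be integers and let $z\ge1$.*

*(i) Suppose $\bar g_k\in\partial f(x_k)$ for all $k$, where $f$ is convex and $G$-Lipschitz. With probability at least $1-e^{-z}$,*
$$V(L)\le V(M)+90\,G\sqrt{z/L}.$$

*(ii) More generally, suppose there are $\mathcal F_s$-measurable convex $G$-Lipschitz functions $f_s$ and $\mathcal F_k$-measurable errors $\varepsilon_{s,k}\ge0$ with*
$$f_s(y)\ge f_s(x_k)+\langle\bar g_k,y-x_k\rangle-\varepsilon_{s,k}\qquad(y\in K,\ k\ge s).\tag{4}$$
*Put $L_j=\min\{2^jL,M\}$, $J=\lceil\log_2(M/L)\rceil$, $s_j=t-L_{j+1}$ and $\bar\varepsilon_j=\max_{s_j\le k<t}\varepsilon_{s_j,k}$. Then the conclusion of (i) holds with the additional term*
$$9\sum_{j=0}^{J-1}\sqrt{\bar\varepsilon_j/(2^jL)}.$$

*Proof:* Over a window of length $2\ell$, the process stays within $O(G\sqrt\ell)$ of a proximal sequence. Lemma 1 then gives $V(\ell)\le V(2\ell)+O(G/\sqrt\ell)$. These errors are summable over dyadic scales. Appendix A gives the details.

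**Remark 1.** The function need not have a minimizer, and $K$ may be unbounded. A simple random walk, for which $f=0$, shows that the order $G/\sqrt L$ cannot be improved. The coefficient of $V(M)$ is exactly one, which lets us treat overloaded systems.

Let $r\triangleq\Pi_{\mathcal C}(\lambda)$ and $v\triangleq\lambda-r$. For each arm with $r_n>0$, define
$$\rho_n\triangleq\sqrt{\kappa_n}\,r_n,\qquad\sigma_n\triangleq\frac{\rho_n^2}{\rho_n+8\|v\|},\qquad\tau_n\triangleq\frac{G^2}{\sigma_n^2}.$$
For feasible $\lambda$, we have $v=0$ and $\tau_n=G^2/(\kappa_n\lambda_n^2)$.

**Proposition 2** [No Starvation at Any Load]. *Under Algorithm 1 with fixed weights, let $r_n>0$. For all $t\ge256\beta S_{\max}/\sigma_n^2+24\|Q(0)\|/\sigma_n$ and all integers $L\ge0$,*
$$\Pr\{Z_n(t)>L\}\le4\exp\Big(-\frac{L}{400^2\,\tau_n}\Big).$$
*In particular, $\mathbb E[Z_n(t)]\le C\tau_n$. For MaxWeight started empty, these bounds hold in every round.*

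*Proof:* The speed of $Q$ over $[0,t]$ is close to $\|v\|$. Proposition 1 transfers this upper bound to the last $L$ rounds. No achievable mean velocity is shorter than $v$, so the velocity over that window must be close to $v$. By (1), this excludes starvation. Appendix B gives the details.

**Remark 2.** The vector $r$ is the long-run throughput of the queues (see Lemma 3). An arm with $r_n=0$ is rewarded in a vanishing fraction of rounds, so the hypothesis $r_n>0$ is necessary.

For feasible constant arrivals and unit gains, $\sum_n\lambda_n/\mu_n\le S_{\max}$ gives $G^2\le2S_{\max}/\mu_{\min}$. In that case,
$$\tau_n\le\frac{2S_{\max}\,\mu_n}{\mu_{\min}\,\lambda_n^2},$$
which involves neither $N$, nor $\beta$, nor the distance to the boundary of $\mathcal C$.

We next allow learning. Let
$$\Gamma\triangleq\frac{N\kappa_{\max}}{\kappa_{\min}\lambda_{\min}^2},$$
so that $1\le\tau_n\le\Gamma$ for feasible $\lambda$.

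**Proposition 3** [Short-term Regularity under Learning]. *Under Algorithm 1 with UCB weights, let $\lambda$ be feasible. Put $t_0=C_0\Gamma^2(1+\beta+\|Q(0)\|)$, where $C_0$ is a sufficiently large universal constant. For all $n$, $t\ge t_0$ and $L\ge0$,*
$$\Pr\{Z_n(t)>L\}\le Ce^{-cL/\tau_n}+Ce^{-\sqrt t}.$$
*Consequently, for every $T\ge1$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E[Z_n(t)]\le C\tau_n+\frac{t_0^2}{T}.$$

*Proof:* By round $t_0$, every arm has been sampled a linear number of times. The weights then move slowly enough for Proposition 1(ii) to apply. Appendix C gives the details.

**Remark 3.** In [1], the virtual arrival rate of an arm is its requirement plus $\epsilon$, and the requirements are assumed feasible with slack $\delta>0$. Regret is measured against the best stationary randomized policy with that slack. For $\alpha=0$ and $0<\epsilon\le\delta/2$, [1, Proposition 3] gives
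$$\mathrm{Reg}(T)\le\frac{NT}{\mu_{\min}\beta}+2\sqrt{6NS_{\max}T\log T}+N\Big(1+\frac{5\pi^2}{12}\Big).$$
By [1, Proposition 1], the expected cumulative rewards meet all requirements after $O((1+\beta)/\epsilon)$ rounds. Taking $\beta=\sqrt T$ in our Proposition 3 adds constant regularity to these guarantees, with no change to the algorithm. For any fixed instance with positive requirements, the tradeoff in [1] is therefore not optimal.

| RFL parameters $(\alpha,\beta)$ | Regularity bound from | Regularity | Regret |
|---|---|---|---|
| $(T^{1/6},0)$ | [1] | $O(1)$ | $O(T)$ |
| $(T^{1/6},\sqrt T)$ | [1] | $O(T^{1/3})$ | $O(T^{2/3})$ |
| $(0,\sqrt T)$ | [1] | $O(\sqrt T)$ | $O(\sqrt{T\log T})$ |
| $(0,\sqrt T)$ | Proposition 3 | $O(1)$ | $O(\sqrt{T\log T})$ |

*Table I: Dependence on the horizon for a fixed instance.*

A single arm may wait about $\tau_n$ rounds, which is longer than its ideal spacing $1/\lambda_n$. The next result shows that few arms do so at the same time.

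**Proposition 4** [Logarithmic Price of Regularity]. *Under Algorithm 1 with fixed or UCB weights, for every feasible $\lambda$ and every $\beta\ge0$,*
$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_n\kappa_n\lambda_n^2\,\mathbb E[Z_n(t)]\le(20\log\Gamma+C)\sum_n\kappa_n\lambda_n.$$

*Proof:* A second-moment argument bounds the weighted probability of a TSLR above $L$ by $O(1/L)$. This is not summable, but the exponential tails truncate the sum at $L=\Gamma^2$. Appendix D gives the details.

**Remark 4.** Perfectly periodic rewards at rates $\lambda_n$ would make the left side of order $\sum_n\kappa_n\lambda_n$. The loss is $O(\log N)$ whenever $1/\lambda_{\min}$ and $\kappa_{\max}/\kappa_{\min}$ are polynomial in $N$.

Finally, we give lower bounds. Write $\underline Z_n\triangleq\liminf_T\frac1T\sum_{t<T}\mathbb E[Z_n(t)]$.

**Proposition 5** [Tightness]. *The following hold with unit gains, a fixed family $\mathcal S$ and a fixed tie-breaking order.*

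*(i) For every power of two $d\ge2$, there is an instance with $N\le4d$, $\mu_n=1$ and equal rates $\lambda_n\ge1/4$ in which*
$$\max_n\underline Z_n\ge\frac d{16},\qquad\sum_n\underline Z_n\ge\frac{d\log_2d}{8},$$
*although a stationary randomized policy supports $\lambda$ with $\mathbb E[Z_n(t)]\le3$ for all $n,t$. The instance can be chosen in either of two forms:*

- *(a) $\beta=0$, constant arrivals at critical load, and $Q(0)\ne0$;*
- *(b) any $\beta\ge d$, constant or Bernoulli arrivals with $\lambda$ in the interior of $\mathcal C$, and $Q(0)=0$.*

*In (b) with constant arrivals, some arm has no reward before round $4\beta$.*

*(ii) For every sufficiently small $\lambda_1$, there is a two-arm instance with $\beta=0$, $G\le2$ and $\lambda$ in the interior of $\mathcal C$, in which $\underline Z_1\ge c/\lambda_1^2$.*

*Proof:* In (i), the schedules come from the rows of a Hadamard matrix. The algorithm cycles through them, and every dyadic time scale contributes equally to the total TSLR. In (ii), the gaps of arm 1 are excursions of a random walk with small drift. Appendix E gives the details.

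**Remark 5.** The logarithm in Proposition 4 and the order $\beta^2/T$ in Proposition 3 are thus necessary. So are the factors $G^2$ and $\lambda_n^{-2}$ in $\tau_n$, each taken separately.

## V. Motivating Applications

### A. Timely Information Delivery

Suppose that packets arrive as Bernoulli processes, and that a successful transmission delivers the newest packet in the queue (LIFO). The age of information $\mathrm{AoI}_n(t)$ is $t$ minus the arrival round of the newest packet delivered before round $t$. It equals $t$ if there has been no delivery.

**Corollary 1.** *Let $\lambda$ be feasible and put $\gamma_n=\kappa_n\lambda_n^2$. Under Algorithm 1 with LIFO buffers, the long-run average of $\sum_n\gamma_n\mathbb E[\mathrm{AoI}_n(t)]$ is at most $40\log\Gamma+C$ times that of any policy.*

*Proof:* Under any policy, the age is at least the time since the last arrival, whose mean tends to $1/\lambda_n$. The optimal value is therefore at least $\sum_n\kappa_n\lambda_n$.

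Under LIFO, an arrival in $[t-2L,t-L)$ followed by a reward in $[t-L,t)$ forces $\mathrm{AoI}_n(t)\le2L$. Hence
$$\Pr\{\mathrm{AoI}_n(t)>2L\}\le(1-\lambda_n)^L+\Pr\{Z_n(t)>L\}.$$
Summing over $L$ gives $\mathbb E[\mathrm{AoI}_n(t)]\le2/\lambda_n+2\mathbb E[Z_n(t)]$. Now apply Proposition 4. ∎

Any positive age weights $\gamma_n$ can be obtained, up to scale, by choosing $a_n\propto\gamma_n\mu_n/\lambda_n^2$. With equal rates and equal success probabilities, ordinary MaxWeight approximates the unweighted total age. Since $\mathrm{AoI}_n\ge Z_n$, Proposition 5(i)(b) shows that the ratio for Algorithm 1 can be $\Omega(\log N)$.

### B. Multi-Hop Backpressure

Consider a network with $n_v$ nodes, $n_e$ unit-capacity links and $n_f$ Bernoulli flows, started empty. Each node keeps a queue for each flow not destined to it. An action assigns flows to an admissible set of links, and subsets of admissible sets are admissible. Let $\mathcal B$ be the set of resulting net-outflow vectors. Assume that the vector $\lambda$ of exogenous arrival rates lies in the convex hull of $\mathcal B$.

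Backpressure [2] maximizes the standard inner product $\langle Q(t),b\rangle$ over $b\in\mathcal B$. Transmissions that lack a packet are cancelled, leaving a vector $\tilde b_t\in\mathcal B$. Put $G=2n_e+n_f$.

**Corollary 2.** *A flow of rate $\lambda_\phi$ has no delivery in a given window of $L$ rounds with probability at most $3\exp(-c\lambda_\phi^2L/(n_vG^2))$.*

*Proof:* We have $Q(t+1)=Q(t)-g_t$, where $g_t=\tilde b_t-A(t)$ and $\|g_t\|\le G$. A cancelled transmission comes from a queue with fewer than $n_e$ packets. Hence (4) holds with $f(q)=\max_{b\in\mathcal B}\langle q,b-\lambda\rangle\ge0$ and error $n_e^2\le G^2$. In particular, $\langle\bar g_t,Q(t)\rangle\ge-G^2$.

Lemma 2 in Appendix A, with $e_k=d_k=Q(k)$, gives $\|Q(t)\|\le CG\sqrt{tz}$. Proposition 1(ii) with $M=t$ then gives $V(L)\le CG\sqrt{z/L}$, with probability at least $1-2e^{-z}$.

If the flow has no delivery, its total backlog grows by all its arrivals. Except with probability $e^{-\lambda_\phi^2L/2}$, this forces $V(L)\ge\lambda_\phi/(2\sqrt{n_v})$. Take $z=c\lambda_\phi^2L/(n_vG^2)$. The claim is trivial if $z<1$. ∎

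## VI. Conclusion and Future Work

We showed that queue lengths alone give regular service, because the queue vector moves slowly even when it is large. The bounds are uniform over feasible loads, and the reward weight affects only the transient. The worst-case loss in total age is logarithmic.

We did not optimize the numerical constants or the power of $\Gamma$ in $t_0$. Our logarithmic lower bound uses constant or correlated arrivals. It remains open whether MaxWeight has a constant approximation ratio when Bernoulli arrivals are independent across arms.

## Appendix A: Proof of Proposition 1

We use the following lemma, which is proved in Appendix F.

**Lemma 2.** *Let the vectors $e_k,d_k$ and the numbers $\varepsilon_k\ge0$ be $\mathcal F_k$-measurable, with $\|d_k\|\le\|e_k\|+G$. Let $\|g_k\|\le G$ and $\bar g_k=\mathbb E[g_k\mid\mathcal F_k]$. Suppose that, for $0\le k<m$,*
$$\|e_{k+1}\|^2\le\|e_k\|^2+G^2+2\varepsilon_k-2\langle g_k-\bar g_k,d_k\rangle.$$
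*Then, for $z>0$, with probability at least $1-e^{-z}$,*
$$\max_{k\le m}\|e_k\|^2\le2\|e_0\|^2+8G^2m\big(z+\tfrac14\big)+4\sum_{k<m}\varepsilon_k.$$

It suffices to prove (ii). Fix $j<J$, and put $\ell=L_j=2^jL$, $m=L_{j+1}\le2\ell$ and $s=t-m$. Run the proximal iteration of Lemma 1 for $f_s$ from $u_0=x_s$. The whole sequence is $\mathcal F_s$-measurable. Define
$$e_k=x_{s+k}-u_k,\qquad d_k=x_{s+k}-u_{k+1}=e_k+p_k.$$
Then $e_0=0$ and $\|d_k\|\le\|e_k\|+G$. Projection is nonexpansive and $u_{k+1}\in K$, so
$$\|e_{k+1}\|^2\le\|d_k\|^2-2\langle g_{s+k},d_k\rangle+G^2.$$
Expanding $\|d_k-p_k\|^2$ gives $\|d_k\|^2\le\|e_k\|^2+2\langle p_k,d_k\rangle$. By (3) and (4),
$$\langle p_k,d_k\rangle\le f_s(x_{s+k})-f_s(u_{k+1})\le\langle\bar g_{s+k},d_k\rangle+\varepsilon_{s,s+k}.$$
These three inequalities give the hypothesis of Lemma 2 for the filtration $(\mathcal F_{s+k})_k$. Thus, with probability at least $1-e^{-(z+j+1)}$, the error $E_j=\max_{k\le m}\|e_k\|$ satisfies
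$$E_j^2\le16G^2\ell\big(z+j+\tfrac54\big)+8\ell\bar\varepsilon_j.$$
By Lemma 1,
$$V(\ell)\le\frac{\|u_m-u_{m-\ell}\|+2E_j}{\ell}\le\frac{\|u_m-u_0\|}{m}+\frac{2E_j}{\ell}\le V(m)+\frac{3E_j}{\ell}.$$
Since $z\ge1$, we obtain
$$V(L_j)\le V(L_{j+1})+12G\sqrt{z/L}\;2^{-j/2}\sqrt{j+9/4}+9\sqrt{\bar\varepsilon_j/(2^jL)}.$$
Sum over $j<J$. By Cauchy–Schwarz, $\sum_{j\ge0}2^{-j/2}\sqrt{j+9/4}<7.4$, and $12\cdot7.4<90$. The failure probabilities add up to at most $e^{-z}/(e-1)$. ∎

## Appendix B: Proof of Proposition 2

Let $\bar R_s=\mathbb E[S(s)\circ X(s)\mid\mathcal F_s]$. Then $\bar R_s\in\mathcal C$ and $\bar g_s=\bar R_s-\lambda$. The projection $r$ satisfies $\langle v,y-r\rangle\le0$ for all $y\in\mathcal C$, and $\mathcal C$ is closed under decreasing coordinates. Hence
$$v\ge0,\qquad\|v\|\le\|\bar g_s\|\le G,\qquad\langle v,\bar R_s-r\rangle\le0.\tag{5}$$
The next lemma is proved in Appendix G.

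**Lemma 3.** *For fixed or UCB weights and $t,z\ge1$, with probability at least $1-e^{-z}$,*
$$\max_{s\le t}\|Q(s)-sv\|\le2\|Q(0)\|+7G\sqrt{tz}+2\sqrt{\beta S_{\max}t}.$$
*Consequently, $Q(t)/t\to v$ almost surely and $\mathbb E\|Q(t)-tv\|=O(\sqrt t)$.*

Put $z=L/(400^2\tau_n)$. The proposition is trivial unless $z\ge1$ and $L<t$. Define
$$\Delta=\frac{Q(t)-Q(t-L)}{L},\qquad\eta=97G\sqrt{\frac zL}+\frac{3\|Q(0)\|}{t}+2\sqrt{\frac{\beta S_{\max}}{t}}.$$
The assumption on $t$ gives $\eta\le(97/400+1/8+1/8)\sigma_n<\sigma_n/2$.

By Proposition 1(i) with $M=t$ and Lemma 3, with probability at least $1-2e^{-z}$,
$$\|\Delta\|\le\|v\|+\eta.$$
The queue recursion gives $\Delta\ge-\frac1L\sum_{s=t-L}^{t-1}g_s$ componentwise. By (5), $v\ge0$ and $\langle v,-\bar g_s\rangle\ge\|v\|^2$. The Azuma–Hoeffding inequality therefore gives, with probability at least $1-e^{-z}$,
$$\langle v,\Delta\rangle\ge\|v\|^2-G\|v\|\sqrt{2z/L}\ge\|v\|^2-\|v\|\eta.$$
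On these events, using $\sigma_n\le\rho_n$,
$$\|\Delta-v\|^2\le\eta^2+4\|v\|\eta<\frac{\sigma_n}{2}\Big(\frac{\rho_n}{2}+4\|v\|\Big)=\frac{\rho_n^2}{4}.\tag{6}$$

By Hoeffding's inequality, the average arrival to arm $n$ in the window is at least $\lambda_n-r_n/2$, except with probability $e^{-r_n^2L/2}$. This probability is at most $e^{-z}$, because $G^2\ge\kappa_n$ implies $1/\tau_n\le r_n^2$. If also $Z_n(t)>L$, then (1) gives $\Delta_n-v_n\ge r_n/2$, which contradicts (6). Thus $\Pr\{Z_n(t)>L\}\le4e^{-z}$. ∎

## Appendix C: Proof of Proposition 3

Here $v=0$. Let $\rho=\min_n\rho_n\ge\lambda_{\min}$, and note that
$$G^2/\rho^2\le\Gamma,\qquad N/\rho^2\le N/\lambda_{\min}^2\le\Gamma.$$
Fix $t\ge t_0$ and put $M=\lfloor t/2\rfloor\ge t/3$. For each arm $i$, define the martingale
$$Y_i(s)=\sum_{k<s}S_i(k)(X_i(k)-\mu_i).$$
Its increments lie in an interval of length one.

*Step 1: Every arm is sampled often.* Let $\mathcal E$ be the event that, for all $i$,
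$$\max_{s\le t}\|Q(s)\|\le\frac{\rho t}{48},\qquad\sum_{s<t-M}A_i(s)\ge\frac{\lambda_it}{4},\qquad\max_{s\le t}|Y_i(s)|\le t^{3/4}.$$
For large $C_0$, Lemma 3 with $z=\sqrt t$ shows that the first condition fails with probability at most $e^{-\sqrt t}$. For each $i$, the second fails with probability at most $e^{-t/(4\Gamma)}\le e^{-2\sqrt t}$ by Hoeffding's inequality. The third fails with probability at most $2e^{-2\sqrt t}$ by the maximal Azuma–Hoeffding inequality. Since $N\le\sqrt t$, we get $\Pr(\mathcal E^c)\le4e^{-\sqrt t}$.

The queue recursion gives $H_i(s)\ge\sum_{k<s}A_i(k)-Q_i(s)$, and $H_i$ is nondecreasing. On $\mathcal E$, therefore,
$$V(M)\le\rho/8,\qquad H_i(s)\ge\lambda_{\min}t/8\quad(s\ge t-M).\tag{7}$$

*Step 2: The weights move slowly.* Let $t-M\le s\le k\le t$. We have $\bar\mu_i=\mu_i+Y_i/H_i$ and $0\le H_i(k)-H_i(s)\le k-s$. Truncation at one is nonexpansive, so on $\mathcal E$,
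$$|w_i(k)-w_i(s)|\le\frac{|Y_i(k)-Y_i(s)|}{H_i(s)}+C(k-s)\Big(\frac{|Y_i(s)|}{H_i(s)^2}+\frac{\sqrt{\log t}}{H_i(s)^{3/2}}+\frac{1}{t\sqrt{H_i(s)}}\Big).$$
Using (7), $\sqrt{\log t}\le t^{1/4}$ and $k-s\le t$, we obtain
$$|w_i(k)-w_i(s)|\le\frac{C}{\lambda_{\min}^2t}\Big(|Y_i(k)-Y_i(s)|+(k-s)^{3/4}\Big).\tag{8}$$

*Step 3: Apply Proposition 1.* Fix $1\le L\le M$. By (2), condition (4) holds with $f_s=f_{w(s)}$ and $\varepsilon_{s,k}=2\beta S_{\max}\|w(k)-w(s)\|_\infty$. Let $\mathcal E'$ be the event that
$$\max_{s_j\le k\le t}|Y_i(k)-Y_i(s_j)|\le\sqrt N\,2^{3j/4}L\qquad\text{for all }i\text{ and all }j<J.$$
Since $t-s_j\le2^{j+1}L$, the maximal Azuma–Hoeffding inequality gives
$$\Pr(\mathcal E'^c)\le\sum_{j\ge0}2N\exp(-N2^{j/2}L)\le Ce^{-L}.$$
On $\mathcal E\cap\mathcal E'$, (8) gives $\bar\varepsilon_j\le C\beta N^{3/2}2^{3j/4}L/(\lambda_{\min}^2t)$. Hence, for large $C_0$,
$$9\sum_{j<J}\sqrt{\frac{\bar\varepsilon_j}{2^jL}}\le C\rho\,\Gamma\sqrt{\frac\beta t}\sum_{j\ge0}2^{-j/8}\le\frac\rho8.$$
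Take $z=L/(400^2\tau_n)$, which we may assume is at least one. By Proposition 1(ii) and (7), except with probability $Ce^{-z}+4e^{-\sqrt t}$,
$$V(L)\le\rho/4+90\rho_n/400<\rho_n/2.$$
As in Appendix B, $Z_n(t)>L$ forces $V(L)\ge\rho_n/2$ outside an event of probability at most $e^{-z}$. This proves the tail bound for $L\le M$. For $M<L<t$, use the bound at $M\ge L/3$. For $L\ge t$, the probability is zero.

Summing over $L<t$ gives $\mathbb E[Z_n(t)]\le C\tau_n+Cte^{-\sqrt t}\le C\tau_n$. For $t<t_0$, use $Z_n(t)\le t$. ∎

## Appendix D: Proof of Proposition 4

Put $\Lambda=\sum_n\kappa_n\lambda_n$ and fix $L\ge1$. We first show that
$$\limsup_{T\to\infty}\frac1T\sum_{s<T}\mathbb E\|Q(s+L)-Q(s)\|^2\le4\Lambda L.\tag{9}$$

Let $U_k=Q(k+1)-Q(k)+g_k\in[0,1]^N$ be the unused service. For $y\in K$, projections satisfy $\|\Pi_Kx-y\|^2\le\|x-y\|^2-\|\Pi_Kx-x\|^2$. Thus, for $k\ge s$,
$$\|Q(k+1)-Q(s)\|^2\le\|Q(k)-Q(s)\|^2-2\langle g_k,Q(k)-Q(s)\rangle+\|g_k\|^2-\|U_k\|^2.$$
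Factoring the last difference coordinatewise bounds it by
$$b_k\triangleq2\sum_n\kappa_n|Q_n(k+1)-Q_n(k)|.$$
The total increase of a queue is at most its total arrivals. Its total decrease is at most that amount plus its initial length. Hence $\sum_{k<T}\mathbb E[b_k]\le4\Lambda T+O(1)$.

Let $\varphi_k=\mathbb E[f_{w(k)}(Q(k))]$. Taking expectations, using (2) and summing over $k$ gives
$$\mathbb E\|Q(s+L)-Q(s)\|^2\le\sum_{k=s}^{s+L-1}\Big(\mathbb E[b_k]+2(\varphi_s-\varphi_k)+2\beta S_{\max}\mathbb E\|w(k)-w(s)\|_\infty\Big).$$
Average over $s<T$. The terms $\varphi_s-\varphi_k$ telescope, and their average vanishes because $|\varphi_k|=O(\sqrt k)$ by Lemma 3. The last term is zero for fixed weights. For UCB weights, Step 1 of Appendix C shows that $w(t)\to\mu$ in probability, so its average also vanishes. This proves (9).

By (1),
$$\lambda_n^2L^2\,\mathbf 1\{Z_n(t)>L\}\le2\big(Q_n(t)-Q_n(t-L)\big)^2+2\Big(\sum_{s=t-L}^{t-1}A_n(s)-\lambda_nL\Big)^2.$$
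The last square has mean at most $\lambda_nL$. Multiplying by $\kappa_n$, summing over $n$ and using (9), we get
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_n\kappa_n\lambda_n^2\Pr\{Z_n(t)>L\}\le\frac{10\Lambda}{L}.$$

Now use $\mathbb E[Z_n(t)]=\sum_{L=0}^{t-1}\Pr\{Z_n(t)>L\}$. The term $L=0$ contributes at most $\Lambda$. The terms $1\le L\le\Gamma^2$ contribute at most $10\Lambda(1+2\log\Gamma)$. Since $\tau_n\le\Gamma$, Propositions 2 and 3 give, for all large $t$,
$$\sum_{L>\Gamma^2}\Pr\{Z_n(t)>L\}\le C\Gamma e^{-c\Gamma}+Cte^{-\sqrt t}\le C.$$
These terms contribute at most $C\Lambda$. ∎

## Appendix E: Proof of Proposition 5

*Part (i): Construction.* Identify $0,\dots,d-1$ with their binary digit vectors. Create $2(d-1)$ *Hadamard arms* $(\xi,b)$, where $\xi\in\{1,\dots,d-1\}$ and $b\in\{0,1\}$. The Hadamard schedules are
$$S^i=\{(\xi,b):\ \xi\cdot i\equiv b\pmod2\},\qquad0\le i<d.$$
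Each contains $d-1$ arms, any two share $d/2-1$ arms, and every arm lies in $d/2$ of them. Ties favor the lowest index. All rewards equal one and $w\equiv1$, so fixed and UCB weights coincide. In each round, all arms receive the same arrival.

In case (a), the arrival is $1/2$ and $Q_n(0)=d$. A uniformly random schedule serves every arm with probability $1/2$.

In case (b), add a schedule $S^*$ consisting of $2(d-1)$ new arms. The common arrival is constant or Bernoulli, with mean $1/4$. Choosing $S^*$ with probability $1/3$, and a uniform Hadamard schedule otherwise, serves every arm with probability $1/3$. In both cases the randomized policy has mean TSLR at most three.

*The algorithm cycles.* We claim that Algorithm 1 uses the Hadamard schedules in cyclic order and never wastes service on a Hadamard arm. Suppose this has held so far, and that the current cycle has used $S^0,\dots,S^{i-1}$. Then the Hadamard queues have the form
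$$Q_n=B-\sum_{j<i}S_n^j$$
for a common value $B$, so they differ by at most $d/2$. The weight of $S^l$ is a common constant minus $(d/2)\mathbf 1\{l<i\}$. The preferred Hadamard schedule is therefore $S^i$.

In case (a), $B=d+i/2$, so every queue is at least $d/2\ge1$. In case (b), $S^i$ can be chosen over $S^*$ only if its average queue is at least $\beta$. Every Hadamard queue is then at least $\beta-d/2\ge1$. No service is wasted in either case, which proves the claim. With constant arrivals in case (b), the same threshold prevents any Hadamard service before round $4\beta$.

*Counting the TSLR.* For each $0\le\ell<\log_2d$, there are $d/2^{\ell+1}$ values of $\xi$ whose lowest nonzero digit is in position $\ell$. For such $\xi$, the parity of $\xi\cdot i$ is constant on each of the $d/2^\ell$ aligned blocks of $2^\ell$ indices. One of the arms $(\xi,0),(\xi,1)$ is idle throughout the block and accumulates TSLR at least $1+\dots+2^\ell\ge4^\ell/2$.

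Each scale $\ell$ thus contributes at least $d^2/4$ per cycle. Each of the two arms at the largest scale accumulates at least $d^2/8$ per cycle. In case (a), there is one cycle every $d$ rounds. In case (b), Lemma 3 shows that each Hadamard arm is served at rate $1/4$, so cycles occur at rate $1/(2d)$. Both lower bounds follow.

*Part (ii).* Exactly one of two arms is pulled in each round. Take $\mu=(1,1/2)$, $Q(0)=0$ and constant arrivals $(\lambda_1,1/2-\lambda_1)$, with $\lambda_1\le1/4$. The load is $1-\lambda_1$.

Put $D=Q_2-Q_1$. Arm 2 is pulled only if $D\ge0$, and $D$ then changes by at least $1/2-2\lambda_1-X_2\ge-1$. Arm 1 is pulled only if $D\le0$, and $D$ then rises by at least $1/4$. So $D\ge-1$ always, and arm 1 is pulled at most five times in a row. By Lemma 3 it is pulled at rate at least $\lambda_1$. Switches from arm 1 to arm 2 therefore occur at rate at least $\lambda_1/5$.

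Suppose a switch occurs in round $s$, and define the random walk
$$W_i=\sum_{j<i}\big(\tfrac12-2\lambda_1-X_2(s+j)\big).$$
It is independent of the past. Let $m=\lceil\lambda_1^{-2}\rceil$. If $W_1,\dots,W_m$ are all positive, arm 1 stays idle for at least $m$ rounds.

Kac's identity (see [21]) states that $\mathbb E[\max_{0\le i\le m}W_i]=\sum_{i=1}^m\mathbb E[W_i^+]/i$. The running maximum rises by at most $1/2$ per step, and only at a strict record. Hence
$$\frac{\mathbb E[W_m^+]}{m}\le\frac12\Pr\{W_m>W_i\text{ for all }0\le i<m\}=\frac12\Pr\{W_1,\dots,W_m>0\},$$
where the equality follows by reversing the increments.

As $\lambda_1\to0$, $W_m/\sqrt m$ converges in law to a normal variable with mean $-2$ and variance $1/4$. So $\mathbb E[W_m^+]\ge c\sqrt m$ for small $\lambda_1$, and the last probability is at least $c\lambda_1$. Gaps of length at least $m$ thus occur at rate at least $c\lambda_1^2$. They are disjoint, and each contributes at least $m^2/2$ to the cumulative TSLR. This gives $\underline Z_1\ge c/\lambda_1^2$. ∎

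## Appendix F: Proof of Lemma 2

Put $\theta_k=1/(4G^2(m+k))$. Then $\theta_{k+1}+4G^2\theta_{k+1}^2\le\theta_k$, and $\theta_k\ge\theta_0/2$ for $k\le m$. Since $|\langle g_k,d_k\rangle|\le G\|d_k\|$, Hoeffding's lemma gives, for $\theta>0$,
$$\mathbb E\big[e^{-2\theta\langle g_k-\bar g_k,d_k\rangle}\mid\mathcal F_k\big]\le e^{2\theta^2G^2\|d_k\|^2}\le e^{4\theta^2G^2(\|e_k\|^2+G^2)}.$$
Taking $\theta=\theta_{k+1}$ yields
$$\mathbb E\big[e^{\theta_{k+1}\|e_{k+1}\|^2}\mid\mathcal F_k\big]\le\exp\big(\theta_k\|e_k\|^2+\theta_0(G^2+2\varepsilon_k)\big).$$
Thus
$$\exp\Big(\theta_k\|e_k\|^2-\theta_0\|e_0\|^2-\theta_0\sum_{i<k}(G^2+2\varepsilon_i)\Big)$$
is a nonnegative supermartingale starting at one. By Ville's inequality, it stays below $e^z$ with probability at least $1-e^{-z}$. Rearranging and using $\theta_k\ge\theta_0/2$ gives the claim. ∎

## Appendix G: Proof of Lemma 3

Let $e_s=Q(s)-sv$. By (5), the point $(s+1)v$ is nonnegative, so
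$$\|e_{s+1}\|\le\|e_s-(g_s+v)\|,\qquad\|g_s+v\|\le2G.$$
The reward term in Algorithm 1 lies in $[0,\beta S_{\max}]$, and $r\in\mathcal C$. Hence $\langle\bar R_s-r,Q(s)\rangle\ge-\beta S_{\max}$. Using (5) again,
$$\langle\bar g_s+v,e_s\rangle=\langle\bar R_s-r,Q(s)\rangle-s\langle\bar R_s-r,v\rangle\ge-\beta S_{\max}.$$
Apply Lemma 2 with $d_s=e_s$, increments $g_s+v$, norm bound $2G$ and $\varepsilon_s=\beta S_{\max}$. With probability at least $1-e^{-z}$,
$$\max_{s\le t}\|e_s\|^2\le2\|Q(0)\|^2+40G^2tz+4\beta S_{\max}t.$$
Taking square roots gives the first claim. The Borel–Cantelli lemma with $z=2\log t$ gives almost sure convergence, and integrating the tail gives the bound on the mean. ∎
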